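\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Md}{M_{\det}}
\newcommand{\bio}[1]{\medskip\noindent\textit{\textbf{Biological interpretation:} #1}\medskip}

\begin{document}

\title[Bang-bang harvesting without concavity]{Bang-bang harvesting without concavity in discrete-time stochastic population models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the long term yield of a single persistent population in an i.i.d.\ environment. Hening showed that this yield is at most the deterministic maximum sustainable yield, and that a threshold strategy attains the bound when the deterministic optimal escapement $x_1$ is self-sustaining. We prove that a threshold strategy is optimal among all adapted strategies without requiring $x_1$ to be self-sustaining or recruitment to be concave. The main hypotheses are that recruitment is stochastically increasing over the useful range of escapements, that the mean surplus increases up to $x_1$, and that extra escapement above $x_1$ lowers the risk of a decline with diminishing returns. The optimal yield is the limit of a nonincreasing sequence of bounds, of which Hening's is the first.

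For multiplicative noise $Z$ with mean one, consider the recruitment curves whose surplus increases up to $x_1$ and which are concave over the useful range above $x_1$. Thresholds are optimal for all these curves and all finite horizons if and only if $1/Z$ has a nonincreasing density on $(1,\infty)$. This condition also gives long term optimality. If it fails, long term optimality fails for some curve and some mixture of $Z$ with a lognormal law. In particular, thresholds are optimal for persistent S-shaped models, which allow a weak Allee effect, under lognormal or gamma noise.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The manager of a fluctuating population has to decide each year how much of it to leave behind. The simplest rule is to fix a threshold and take whatever exceeds it. Such rules are called bang-bang, or constant escapement, strategies. Since they are widely used, it is important to know when no other rule does better.

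Suppose that an escapement $x$ produces the random return $F(x,\xi)$ a year later. Let $G(x)=\E F(x,\xi)-x$ be the mean surplus and let $x_1$ be its maximizer. Extending work of \citet{R78}, \citet[Theorem 3.1]{H21} proved that no stationary strategy has an expected steady state yield above $\Md=G(x_1)$. Equality requires the threshold strategy at $x_1$. It also requires $x_1$ to be \emph{self-sustaining}, meaning that $F(x_1,\xi)\geq x_1$ almost surely. Under multiplicative lognormal or gamma noise no positive level is self-sustaining, so the theorem identifies neither the optimal yield nor the optimal strategy. Whether thresholds remain optimal is left open in \citet[Section 3.3]{H21}.

The positive results we know of in discrete time rest on concavity. \citet{R79} and \citet{MS80} treat concave discounted problems. The recent report of \citet{S26} takes up Hening's question. It announces long term optimality of threshold rules, also under a quota, for concave nondecreasing recruitment and, on a restricted range, for hump-shaped recruitment such as the Ricker curve. Concavity excludes populations whose per-capita growth is depressed at low density, that is, populations with an Allee effect. For nonconcave growth, \citet{MM83} analyze the deterministic discounted problem, and \citet{MR06} give conditions for extinction and conservation in the stochastic one. More is known for diffusions \citep{HNUW19,AH22,EMS26}. In particular, \citet{AH22} work with a unimodal drift that need not be concave. Their proof uses the scale function and the speed measure, which are not available for a population that jumps from one year to the next.

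\subsection*{General single species models.}
Our main result is Theorem \ref{t:main}. It concerns persistent populations whose recruitment is stochastically increasing over the useful range of escapements. We assume that $G$ is nondecreasing on $[0,x_1]$, and that above $x_1$ the risk of a decline falls with diminishing returns. We show that a threshold strategy is then optimal for every finite horizon and in the long run. The finite horizon thresholds and the associated yield bounds satisfy
\[
x_1=w_1\leq w_2\leq\dots\uparrow w^*,\qquad \Md=M_1\geq M_2\geq\dots\downarrow M^*,
\]
where $w^*$ is an optimal long term threshold and $M^*$ is the optimal yield. The threshold and the bound in Hening's theorem are the first terms of these sequences.

The proof makes no use of concavity of the value function. It combines two observations. First, a population size at which one does not harvest with $n$ years to go keeps this property with $n+1$ years to go. Only sizes above $w_n$ are therefore in question. Second, the only benefit of leaving more than $w_n$ is protection against a fall below $w_n$, so only the lower tail of the noise matters there.

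Several ingredients have precedents. Monotone dependence on the horizon is familiar in concave models \citep{MS80}, and monotone bounds on the gain in value iteration go back to \citet{O69}. Convexity conditions on a transition law were used by \citet{Ro85} in contract theory and by \citet{A97} in growth theory. Ours is of this type, but it involves only declines from levels above $x_1$.

\subsection*{Multiplicative noise.}
In Reed's model $F(x,\xi)=Z\varphi(x)$, with $\E Z=1$, we find exactly what is needed from the noise (Theorem \ref{t:mult}). We consider persistent curves whose surplus is nondecreasing below $x_1$ and which are concave over the useful range above $x_1$. Thresholds are optimal for all such curves and all finite horizons if and only if $1/Z$ has a nonincreasing density on $(1,\infty)$. The same condition characterizes the noise laws for which long term optimality holds for all such curves and survives mixing with lognormal noise. Thus Hening's question has a positive answer for these curves under the standard noise laws, and a negative answer in general.

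Our results complement the concave theory, which needs no condition of this kind on the noise. We treat one species only, and persistence rules out a strong Allee effect.

\section{Stochastic population dynamics}

Let $Y_t$ be the population before the harvest in year $t$ and let $X_t\in[0,Y_t]$ be the escapement. The dynamics is
\begin{equation}\label{e:dyn}
Y_{t+1}=F(X_t,\xi_{t+1}),\qquad F(x,\xi)=xf(x,\xi).
\end{equation}
We write $\xi$ for a copy of $\xi_1$ and set
\[
Pg(x)=\E g(F(x,\xi)),\qquad G(x)=\E F(x,\xi)-x,\qquad r(x)=\E\ln f(x,\xi).
\]
The following hypotheses are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] The $\xi_t$ are i.i.d. The function $f$ is measurable, strictly positive, and continuous in $x\in[0,\infty)$.
\item[\textbf{(A2)}] $G$ is finite, continuous and nonpositive for large $x$. It has a unique maximizer $x_1$, and we put $\Md=G(x_1)$.
\item[\textbf{(A3)}] For each $b$ the negative parts of $\ln f(x,\xi)$, $0\leq x\leq b$, are uniformly integrable, and $r(0)>0$.
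\end{itemize}
The inequality $r(0)>0$ is the usual persistence condition. By (A1) and (A3), the function
\begin{equation}\label{e:psi}
r_N(x)=\E\min\{\ln f(x,\xi),N\}
\end{equation}
is continuous, and $r_N(0)>0$ for large $N$. Hence $r$ is bounded below by a positive constant near $0$. Jensen's inequality then gives $\Md>0$ and $x_1>0$.

\subsection{Harvesting}
Let $(\mathcal F_t)$ be a filtration to which $(\xi_t)$ is adapted, with $\xi_{t+1}$ independent of $\mathcal F_t$. A \emph{strategy} is an adapted choice of $X_t\in[0,Y_t]$. It may be randomized and may depend on the whole past. The harvest is $H_t=Y_t-X_t$, and the \emph{long term yield} from $Y_0=y$ is
\[
J=\limsup_{n\to\infty}\frac1n\,\E\sum_{t=0}^{n-1}H_t.
\]
A \emph{stationary} strategy has $X_t=u(Y_t)$ for a Borel function $u$, and we then write $h(y)=y-u(y)$. If the resulting chain has an invariant probability measure $\pi$, then $Y_\infty$ denotes a random variable with law $\pi$. The \emph{threshold strategy} at $w$ is given by $u(y)=y\wedge w$, so that $h_w(y)=(y-w)^+$.

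Since $\E Y_{t+1}\leq \E Y_t+\Md$, every $Y_t$ is integrable, and every strategy satisfies
\begin{equation}\label{e:balance}
\E\sum_{t=0}^{n-1}H_t+\E Y_n=y+\E\sum_{t=0}^{n-1}G(X_t).
\end{equation}
The \emph{problem with horizon $n$} is to maximize \eqref{e:balance}. Define
\begin{equation}\label{e:dp}
W_0=0,\qquad Q_n=G+PW_{n-1},\qquad W_n(y)=\max_{0\leq x\leq y}Q_n(x),\qquad S_n=\sup W_n.
\end{equation}
The functions $Q_n$ and $W_n$ are continuous, $W_n$ is nondecreasing, and $0\leq W_{n-1}\leq W_n\leq n\Md$. By backward induction the value of the problem with horizon $n$ is $y+W_n(y)$. A first escapement is optimal exactly when it maximizes $Q_n$ on $[0,y]$.

\subsection{Persistence under threshold harvesting}
The following lemma is proved in Appendix \ref{s:lyap}.

\begin{lm}\label{l:lyap}
Let $b>0$ and suppose that $\PP(F(x,\xi)>x)>0$ for $0<x\leq b$. Then there is a nonincreasing $U:(0,\infty)\to[0,\infty)$ with $PU\leq U-1$ on $(0,b]$. Under the threshold strategy at $b$, the chain $(Y_t)$ has a unique invariant probability measure on $(0,\infty)$. From every $y>0$ the law of $Y_t$ converges to it in total variation, $\E H_t\to\E h_b(Y_\infty)$, and $\frac1n\sum_{t<n}H_t\to\E h_b(Y_\infty)$ almost surely.
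\end{lm}

\section{Optimal harvesting of a single species}

\subsection{Stochastic versus deterministic yield}
The recursion \eqref{e:dp} is monotone and commutes with the addition of constants, so $S_{n+m}\leq S_n+S_m$. We can therefore define
\[
M^*=\lim_{n\to\infty}\frac{S_n}{n}=\inf_{n\geq1}\frac{S_n}{n}\leq S_1=\Md.
\]
We first sharpen the bound of \citet[Theorem 3.1]{H21} under (A1)--(A3) alone. Put $\underline r(w)=\inf_{0<x\leq w}r(x)$.

\begin{thm}\label{t:bounds}
Every strategy has $J\leq M^*$. Every stationary strategy with an invariant probability measure has $\E h(Y_\infty)\leq M^*$. Moreover,
\[
0<\sup_{w>0}w\bigl(e^{\underline r(w)}-1\bigr)\leq M^*\leq\Md,
\]
and $M^*=\Md$ if and only if $x_1$ is self-sustaining.
\end{thm}

\begin{proof}
The quantity \eqref{e:balance} is at most $y+S_n$, which gives $J\leq M^*$. If $\pi$ is invariant and $g$ is bounded, Fatou's lemma gives
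\begin{equation}\label{e:fatou}
\int g\,d\pi\leq\int\limsup_{n\to\infty}\frac1n\,\E_y\sum_{t<n}g(Y_t)\,\pi(dy).
\end{equation}
Taking $g=h\wedge N$ and letting $N\to\infty$, we get $\E h(Y_\infty)\leq M^*$.

For the lower bound, use the threshold $w$ and start at $Y_0=w$. With $\ell_t=\ln(Y_t/X_t)$ we have $H_t=w(e^{\ell_t}-1)$. Since $X_n\leq X_0$,
\[
\sum_{t=1}^n\ell_t\geq\sum_{t=1}^n\ln f(X_{t-1},\xi_t).
\]
The right side has expectation at least $n\underline r(w)$. Jensen's inequality gives $J\geq w(e^{\underline r(w)}-1)$, which is positive for small $w$.

If $x_1$ is self-sustaining, keeping the escapement at $x_1$ shows that $S_n=n\Md$. Conversely, $M^*=\Md$ forces $S_2=2\Md$. Both terms of the continuous function $Q_2=G+PW_1$ are at most $\Md$, and $G\leq0$ for large $x$. The supremum of $Q_2$ is therefore attained at $x_1$, and $W_1(F(x_1,\xi))=\Md$ almost surely. This means that $F(x_1,\xi)\geq x_1$ almost surely.
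\end{proof}

\subsection{Bang-bang harvesting}
Let
\[
D(x,y)=\PP(F(x,\xi)<y)
\]
be the risk that the escapement $x$ leads to a return below $y$.

\begin{asp}[Monotonicity on the useful range]\label{a:M}
There is a finite $\hat x\geq x_1$ such that:
\begin{itemize}
\item[(a)] $D(\cdot,y)$ is nonincreasing on $[0,\hat x]$ for every $y$, and $\PP(F(x,\xi)>x)>0$ for $0<x<\hat x$;
\item[(b)] every $x>\hat x$ satisfies $G(x)\leq0$ or $D(x,\cdot)\geq D(\hat x,\cdot)$.
\end{itemize}
\end{asp}

Part (b) allows overcompensation. Typically $\hat x$ is the smaller of the carrying capacity and the position of the hump of the recruitment curve.

\begin{asp}[Diminishing returns]\label{a:B}
There is a continuous strictly increasing function $\theta$ on $[x_1,\hat x]$ with the following properties. The surplus $G(x)$ is a concave function of $\theta(x)$ for $x\in[x_1,\hat x]$. For each $y\in(0,\hat x]$, the risk $D(x,y)$ is a convex function of $\theta(x)$ for $x\in[x_1\vee y,\hat x]$.
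\end{asp}

In our examples $\theta(x)=x$. If $G$ is strictly decreasing on $[x_1,\hat x]$, one may take $\theta=-G$, and then the condition on $G$ holds automatically. The assumption then says that each further unit of surplus given up reduces the risk of a decline by no more than the previous one. It places no restriction on escapements below $x_1$, or on $D(x,y)$ for $y>x$.

Let $w_n$ be the largest maximizer of $Q_n$ on $[0,\hat x]$, and let $M_n=S_n-S_{n-1}$.

\begin{thm}\label{t:main}
Suppose that Assumptions \ref{a:M} and \ref{a:B} hold and that $G$ is nondecreasing on $[0,x_1]$.
\begin{itemize}
\item[1)] With $n$ years to go, the escapement $y\wedge w_n$ is optimal for every return $y$.
\item[2)] We have $x_1=w_1\leq w_2\leq\dots\uparrow w^*\leq\hat x$ and $\Md=M_1\geq M_2\geq\dots\downarrow M^*$. Furthermore, $M^*\leq G(w^*)$.
\item[3)] From every $y>0$, the threshold strategy at $w^*$ maximizes the long term yield among all strategies. Under it, $Y_t$ converges in total variation to $Y_\infty$, and almost surely
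\[
\lim_{n\to\infty}\frac1n\sum_{t<n}H_t=\lim_{t\to\infty}\E H_t=\E h_{w^*}(Y_\infty)=M^*.
\]
\item[4)] Suppose in addition that $G$ is strictly increasing on $[0,x_1]$ and strictly concave in $\theta$ on $[x_1,\hat x]$. If a stationary strategy has an invariant probability measure $\pi$ on $(0,\infty)$ with $\E h(Y_\infty)=M^*$, then $h=h_{w^*}$ holds $\pi$-almost everywhere.
\end{itemize}
\end{thm}

The proof tracks the sets on which it is optimal not to harvest,
\[
\C_n=\{x\in[0,\hat x]: Q_n(x)\geq Q_n(x')\text{ for all }x'\in[0,x]\}.
\]
Note that $w_n=\max\C_n$. It is convenient to normalize \eqref{e:dp} by setting
\[
L_n=S_n-W_n\geq0,\qquad R_n=Q_n-S_{n-1}=G-PL_{n-1}.
\]
The recursion then reads
\begin{equation}\label{e:norm}
M_n-L_n(y)=\max_{0\leq x\leq y}R_n(x).
\end{equation}

\begin{lm}\label{l:nested}
Under Assumption \ref{a:M}, the following hold for every $n\geq1$. The function $L_n$ vanishes on $[w_n,\infty)$, the function $R_{n+1}-R_n$ is nondecreasing on $[0,\hat x]$, and
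\[
\C_n\subset\C_{n+1},\qquad L_{n-1}\leq L_n,\qquad R_{n+1}\leq R_n,\qquad M_{n+1}\leq M_n.
\]
\end{lm}

\begin{proof}
We first show by induction that $W_n$ is constant on $[\hat x,\infty)$. Let $x>\hat x$. If $G(x)\leq0$, then $Q_n(x)\leq S_{n-1}=W_{n-1}(\hat x)\leq W_n(\hat x)$. Otherwise $F(x,\xi)$ is stochastically smaller than $F(\hat x,\xi)$, and so $Q_n(x)\leq Q_n(\hat x)$. This proves the claim, and it follows that $L_n=0$ on $[w_n,\infty)$.

Next we show that $W_n-W_{n-1}$ is nondecreasing. This is clear for $n=1$. If it holds for $n$, then
\[
Q_{n+1}-Q_n=P(W_n-W_{n-1})
\]
is nondecreasing on $[0,\hat x]$ by Assumption \ref{a:M}(a). For $y<y'\leq\hat x$ we have
\[
W_n(y')-W_n(y)=\Bigl(\,\max_{y\leq x'\leq y'}\ \min_{0\leq x\leq y}\bigl(Q_n(x')-Q_n(x)\bigr)\Bigr)^+.
\]
None of the differences on the right decreases when $n$ is replaced by $n+1$. Hence $W_{n+1}-W_n$ is nondecreasing on $[0,\hat x]$. It is constant beyond $\hat x$, so the induction is complete.

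The monotonicity of $Q_{n+1}-Q_n$ gives that of $R_{n+1}-R_n$, and also $\C_n\subset\C_{n+1}$. The function $L_n-L_{n-1}$ is nonincreasing and vanishes on $[\hat x,\infty)$, so it is nonnegative. Therefore $R_{n+1}\leq R_n$ and $M_{n+1}=\max R_{n+1}\leq\max R_n=M_n$.
\end{proof}

\begin{lm}\label{l:interval}
Under Assumptions \ref{a:M} and \ref{a:B}, we have $[x_1,w_n]\subset\C_n$ for every $n$.
\end{lm}

\begin{proof}
For $n=1$ the interval is the point $x_1\in\C_1$. Suppose that the claim holds for $n$. Let $\mu_n$ be the Stieltjes measure of $W_n$. It is a finite positive measure carried by $(0,w_n]$, and $L_n(z)=\mu_n((z,\infty))$. By Fubini's theorem,
\begin{equation}\label{e:risk}
R_{n+1}(x)=G(x)-\int_{(0,w_n]}D(x,y)\,\mu_n(dy).
\end{equation}
If $x\geq w_n$, then $x\geq x_1\vee y$ for every $y$ in the integral. Assumption \ref{a:B} therefore shows that $R_{n+1}$ is concave in $\theta$ on $[w_n,\hat x]$. By Lemma \ref{l:nested} its maximizer $w_{n+1}$ lies in this interval, so $R_{n+1}$ is nondecreasing on $[w_n,w_{n+1}]$. Lemma \ref{l:nested} also gives $[x_1,w_n]\subset\C_{n+1}$. In particular $w_n\in\C_{n+1}$, and hence $[w_n,w_{n+1}]\subset\C_{n+1}$.
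\end{proof}

We now pass to the long run. This step does not use Assumption \ref{a:B}, so it also solves the monotone models in which thresholds are not optimal. By Lemma \ref{l:nested}, the limits $w^*=\lim w_n$, $L=\lim L_n$ and $R=\lim R_n=G-PL$ exist, the last two in the extended reals.

\begin{prop}\label{p:long}
Suppose that Assumption \ref{a:M} holds. Then $M_n\downarrow M^*$, $G(w^*)\geq M^*$, the function $L$ is finite on $(0,\infty)$, and
\begin{equation}\label{e:acoe}
M^*-L(y)=\max_{0<x\leq y}R(x),\qquad y>0.
\end{equation}
The set $\C=\{x\in(0,w^*]:R(x)=M^*-L(x)\}$ contains $w^*$ and every $\C_n\setminus\{0\}$. The stationary strategy $u^*(y)=\max(\C\cap(0,y])$ satisfies
\begin{equation}\label{e:regret}
\E\sum_{t=0}^nH_t\geq y+nM^*-L(y)-w^*,
\end{equation}
so it has long term yield $M^*$. Finally, every stationary strategy $u$ with an invariant probability measure $\pi$ on $(0,\infty)$ satisfies
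\begin{equation}\label{e:loss}
M^*-\E h(Y_\infty)\geq\int\Bigl(\max_{0<x\leq y}R(x)-R(u(y))\Bigr)\pi(dy).
\end{equation}
\end{prop}

\begin{proof}
The sequence $M_n$ is nonincreasing and its Ces\`aro means are $S_n/n$, so $M_n\downarrow M^*$. For $m\leq n$ we have $R_m(w_n)\geq R_n(w_n)=M_n\geq M^*$. Letting $n\to\infty$ and then $m\to\infty$ gives
\begin{equation}\label{e:top}
G(w^*)\geq R(w^*)\geq M^*>0.
\end{equation}
Thus $\PP(F(w^*,\xi)>w^*)>0$, and Lemma \ref{l:lyap} applies with $b=w^*$.

Put $c=\Md+w^*$. Taking $x=y$ in \eqref{e:norm} gives
\begin{equation}\label{e:sub}
L_n(y)\leq\Md-G(y)+PL_{n-1}(y).
\end{equation}
On $(0,w^*]$ the right side is at most $c+PL_{n-1}(y)$, and beyond $w^*$ we have $L_n=0$. By induction $L_n\leq cU$. Hence $L\leq cU$, and $R$ is finite on $(0,w^*]$.

The $R_n$ are continuous and decrease to $R$. The sets $\{x\in[0,y]:R_n(x)\geq M^*-L(y)\}$ are nested, compact and nonempty. A common point of them attains $R(x)\geq M^*-L(y)$. The opposite inequality holds on all of $[0,y]$ by \eqref{e:norm}. Since $R_n(0)=-S_{n-1}\to-\infty$, this proves \eqref{e:acoe}.

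If $x\in\C_n\setminus\{0\}$, then $R_m(x)=M_m-L_m(x)$ for all $m\geq n$, so $x\in\C$. We have $w^*\in\C$ by \eqref{e:top}, \eqref{e:acoe} and $L(w^*)=0$.

The point $u^*(y)$ is the largest maximizer on $(0,y\wedge w^*]$ of the upper semicontinuous function $R$. It is nondecreasing in $y$, hence Borel, and $R(u^*(y))=M^*-L(y)$. Under $u^*$ we therefore have
\[
G(X_t)=M^*-L(Y_t)+PL(X_t).
\]
This shows inductively that $\E L(Y_t)<\infty$. Summing gives $\E\sum_{t<n}G(X_t)\geq nM^*-L(y)$. Together with \eqref{e:balance} and $X_n\leq w^*$, this yields \eqref{e:regret}.

For the last claim, apply \eqref{e:fatou} to $g=\min\{h,N\}-\max\{G\circ u,-N\}$. By \eqref{e:balance} we have $\E_y\sum_{t<n}g(Y_t)\leq y$, so $\int g\,d\pi\leq0$. Letting $N\to\infty$ gives $\E h(Y_\infty)\leq\int G\circ u\,d\pi$. By invariance and $L_{n-1}\leq L_n$,
\begin{align*}
\int\bigl(M_n-L_n-R_n\circ u\bigr)d\pi
&=M_n-\int G\circ u\,d\pi-\int(L_n-L_{n-1})\,d\pi\\
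&\leq M_n-\E h(Y_\infty).
\end{align*}
The integrand on the left is nonnegative, so Fatou's lemma gives \eqref{e:loss}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Since $Q_1=G$ is nondecreasing on $[0,x_1]$, we have $\C_1=[0,x_1]$. Lemmas \ref{l:nested} and \ref{l:interval} give $\C_n=[0,w_n]$, which proves 1). Part 2) is contained in Lemma \ref{l:nested} and Proposition \ref{p:long}. The proposition also gives $\C=(0,w^*]$, so $u^*(y)=y\wedge w^*$. Part 3) now follows from \eqref{e:regret}, Theorem \ref{t:bounds} and Lemma \ref{l:lyap}.

Under the hypotheses of 4), $R_1$ is strictly increasing on $[0,w_1]$. By \eqref{e:risk} and strict concavity, $R_{n+1}$ is strictly increasing on $[w_n,w_{n+1}]$. Each $R-R_n$ is nondecreasing on $(0,w^*]$, and $R(w^*)=M^*=\max R$. Hence $R$ is strictly increasing on $(0,w^*]$.

On $[w^*,\hat x]$ the function $PL\leq PL(w^*)$ is a finite limit of functions convex in $\theta$. Thus $R$ is strictly concave in $\theta$ there, and $R<M^*$ on $(w^*,\hat x]$. For $x>\hat x$, Assumption \ref{a:M}(b) gives $R(x)\leq0$ or $R(x)<R(\hat x)$. It follows that $y\wedge w^*$ is the only maximizer of $R$ on $(0,y]$, and 4) follows from \eqref{e:loss}.
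\end{proof}

\bio{The stock left above $x_1$ is insurance against bad years, and it is paid for in lost surplus. A longer planning horizon makes this insurance more valuable, so the threshold rises with the horizon. If the insurance has diminishing returns, a single threshold remains best even when the population recovers slowly from low densities.}

\begin{example}[Adult survival]
Let $F(x,\xi)=sx+Z\varphi(x)$ with $0<s<1$ and $\E Z=1$, where $Z$ has a nondecreasing density on $(0,1)$. Suppose that (A1)--(A3) hold, that $G$ is nondecreasing on $[0,x_1]$, and that $\varphi$ is nondecreasing and concave on $[x_1,\infty)$. Let $\hat x$ be the positive zero of $G$. Then Assumption \ref{a:M} holds. For $x\in[x_1\vee y,\hat x]$, the ratio $(y-sx)^+/\varphi(x)$ is at most $1$. It is convex in $x$, being a product of two nonnegative nonincreasing convex functions. Since $z\mapsto\PP(Z<z)$ is nondecreasing and convex on $[0,1]$, the risk $D(\cdot,y)$ is convex. Thus Theorem \ref{t:main} applies.
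\end{example}

\section{Multiplicative noise}

We turn to the model of \citet{R78},
\[
Y_{t+1}=Z_{t+1}\varphi(X_t),\qquad Z>0,\quad \E Z=1,\quad \E\ln Z>-\infty.
\]
We assume that $\varphi(x)/x$ extends to a continuous positive function on $[0,\infty)$, with value $\varphi'(0)$ at $0$. Here $G(x)=\varphi(x)-x$. Call $\varphi$ \emph{admissible for $Z$} if:
\begin{itemize}
\item[\textbf{(C1)}] $G$ has a unique maximizer $x_1$ and is nondecreasing on $[0,x_1]$;
\item[\textbf{(C2)}] for some $\hat x\geq x_1$ with $\varphi(\hat x)\geq\hat x$, the curve $\varphi$ is nondecreasing and concave on $[x_1,\hat x]$, and $\varphi(x)\leq\max\{x,\varphi(\hat x)\}$ for $x>\hat x$;
\item[\textbf{(C3)}] $\ln\varphi'(0)+\E\ln Z>0$.
\end{itemize}
An admissible curve may have any number of inflection points below $x_1$. By (C3) we have $\varphi'(0)>1$. It follows that $G>0$ on $(0,\hat x)$ and that $\varphi$ is nondecreasing on $[0,\hat x]$. Hence (A1)--(A3) and Assumption \ref{a:M} hold.

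\begin{thm}\label{t:mult}
The following are equivalent.
\begin{itemize}
\item[(i)] The law of $1/Z$, restricted to $(1,\infty)$, has a nonincreasing density.
\item[(ii)] For every $\varphi$ admissible for $Z$ and every horizon $n$, there is $w$ such that $y\wedge w$ is an optimal first escapement for all $y$.
\item[(iii)] Let the law of $Z'$ be any mixture of the law of $Z$, with weight $p\in(0,1]$, and a lognormal law with mean one. For every $\varphi$ admissible for $Z'$, some threshold strategy maximizes the long term yield under the noise $Z'$.
\end{itemize}
If (i) holds, then parts 1)--3) of Theorem \ref{t:main} hold for every admissible $\varphi$. If in addition $\varphi$ is differentiable at $x_1$ and $x_1$ is not self-sustaining, then
\[
w^*>x_1\qquad\text{and}\qquad M^*\leq G(w^*)<\Md.
\]
\end{thm}

\begin{proof}
Let $T(s)=\PP(1/Z>s)$. Condition (i) says that $T$ is convex on $(1,\infty)$. By right continuity it is then convex on $[1,\infty)$. We have
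\[
D(x,y)=T(\varphi(x)/y).
\]
For $x\in[x_1\vee y,\hat x]$ the argument of $T$ is concave in $x$, and it is at least $1$ because $\varphi(x)\geq x\geq y$. Since $T$ is convex and nonincreasing, Assumption \ref{a:B} holds with $\theta(x)=x$. Theorem \ref{t:main} applies and gives (ii). Condition (i) is preserved by mixtures and holds for lognormal laws (Example \ref{ex:noise}), so (i) also implies (iii). The implications (ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(i) are proved in Appendix \ref{s:nec}.

For the last claim, note that $\varphi'(x_1)=1$, so (C2) forces $\hat x>x_1$. The function
\[
K(s)=\E L_1(Zs)=\int_{(0,x_1]}T(s/y)\,\mu_1(dy)
\]
is convex on $[x_1,\infty)$ and tends to $0$ at infinity. It is positive at $\varphi(x_1)$, because $L_1>0$ on $[0,x_1)$ and $x_1$ is not self-sustaining. Its right derivative at $\varphi(x_1)$ is therefore negative. Since $G'(x_1)=0$, the function $R_2=G-K\circ\varphi$ has a positive right derivative at $x_1$. Hence $w^*\geq w_2>x_1$, and $G(w^*)<\Md$.
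\end{proof}

\begin{example}\label{ex:noise}
If $Z$ has density $g$, condition (i) says that $z^2g(z)$ is nondecreasing on $(0,1)$. For three standard families with mean one, $z^2g(z)$ is proportional to
\[
\begin{array}{ll}
z\exp\bigl(-(\ln z+\sigma^2/2)^2/(2\sigma^2)\bigr)&\text{(lognormal)},\\[2pt]
z^{k+1}e^{-kz}&\text{(gamma)},\\[2pt]
z^{1/2}\exp\bigl(-\lambda(z-1)^2/(2z)\bigr)&\text{(inverse Gaussian)}.
\end{array}
\]
Each of these increases on $(0,1)$ for all parameter values. Condition (i) also holds for every unimodal density that is symmetric about $1$. It fails if $Z$ has an atom in $(0,1)$.
\end{example}

\bio{In a bad year, $1/Z$ is the factor by which the return falls short of its mean. Thresholds are optimal for all admissible curves as long as larger shortfalls are no more common than smaller ones. How the good years are distributed plays no role. If bad years come in a characteristic size, the best rule can require more than one threshold.}

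\section{The Ricker model with an Allee effect}

Consider the model
\[
Y_{t+1}=Z_{t+1}X_t\exp\bigl(\rho+\beta X_t-\alpha X_t^2\bigr),\qquad\alpha,\beta>0.
\]
The per-capita growth rate increases up to the density $\beta/(2\alpha)$. Since $\varphi''(0)=2\beta e^\rho>0$, the recruitment curve is strictly convex near $0$ in every environment.

\begin{prop}
Let $Z$ be a nondegenerate lognormal or gamma variable with mean one, and suppose that $\rho+\E\ln Z>0$. Then all the conclusions of Theorem \ref{t:main} hold, including the uniqueness in 4). Moreover, $w^*>x_1$ and $0<M^*\leq G(w^*)<\Md$.
\end{prop}

\begin{proof}
We have $\varphi'(x)=(1+\beta x-2\alpha x^2)e^{\rho+\beta x-\alpha x^2}$. Let $x_h$ be its positive zero. On $[0,x_h)$ the function $\ln\varphi'$ is strictly concave, starts at $\rho>0$ and tends to $-\infty$. Hence there is $x_1<x_h$ such that $\varphi'>1$ on $[0,x_1)$ and $\varphi'$ decreases strictly from $1$ to $0$ on $[x_1,x_h]$. Beyond $x_h$ the curve decreases. Conditions (C1)--(C3) therefore hold, with $\hat x$ the smaller of $x_h$ and the positive zero of $G$. The strictness required in 4) holds as well. No positive level is self-sustaining, because $Z$ takes arbitrarily small values. The claims follow from Theorems \ref{t:main} and \ref{t:mult}.
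\end{proof}

\bio{For lognormal noise the only requirement is the persistence condition $\rho>\sigma^2/2$. Within this range a constant escapement is optimal for every $\alpha$ and $\beta$, and the deterministic model always sets that escapement too low.}

\appendix

\section{Ergodicity of threshold strategies}\label{s:lyap}

\begin{proof}[Proof of Lemma \ref{l:lyap}]
Fix $N\geq1$ with $r_N(0)>0$, where $r_N$ is defined in \eqref{e:psi}. Choose $\eta\in(0,b)$ and $c,c'>0$ such that $r_N\geq c$ on $[0,\eta]$ and $r_N\geq-c'$ on $[0,b]$. By Fatou's lemma the sets $\{x:\PP(f(x,\xi)>e^\delta)>\delta\}$ are open. They increase as $\delta\downarrow0$ and cover $[\eta,b]$, so one of them, with $\delta\in(0,1)$, contains $[\eta,b]$.

Put $B=be^N$. For $\lambda>0$ define
\[
U(x)=\frac2c\ln\frac Bx+\frac{B^\lambda-x^\lambda}{\eta^\lambda}\quad\text{for }0<x\leq B,\qquad U(x)=0\quad\text{for }x>B.
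\]
Let $x\leq b$ and $\tilde f=\min\{f(x,\xi),e^N\}$. Then $x\tilde f\leq B$ and $U(F(x,\xi))\leq U(x\tilde f)$, so
\[
PU(x)-U(x)\leq-\frac2c\,r_N(x)-\Bigl(\frac x\eta\Bigr)^\lambda\bigl(\E\tilde f^\lambda-1\bigr).
\]
For $x\leq\eta$ the right side is at most $-2+1$. For $\eta\leq x\leq b$ and large $\lambda$, it is at most $2c'/c-(\delta e^{\lambda\delta}-1)\leq-1$. This proves the first claim.

Under the threshold strategy at $b$, all points of $[b,\infty)$ have the same transition law, so this set is an atom. By the drift inequality, the mean time needed to reach it from $y$ is at most $U(y)$. The mean return time is at most $1+PU(b)<\infty$, and a return in one step has positive probability. A chain with such an atom is aperiodic and positive Harris recurrent. It therefore has a unique invariant probability measure, converges to it in total variation from every state, and obeys the strong law of large numbers for integrable functions \citep[Chapters 10, 13 and 17]{MT}. Finally, $\E[H_{t+1}\mid Y_t]=Ph_b(Y_t\wedge b)$ is bounded by $b+\Md$. Hence $h_b$ is integrable and $\E H_t\to\E h_b(Y_\infty)$.
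\end{proof}

\section{Necessity of the noise condition}\label{s:nec}

Suppose that condition (i) of Theorem \ref{t:mult} fails. We show that (ii) and (iii) fail.

\subsection{A family of curves}
Since $T$ is not convex on $(1,\infty)$, there are $1<s_1<s_2<s_3$ such that $T(s_2)$ lies strictly above the chord of $T$ over $[s_1,s_3]$. For $\delta\in(0,1)$ put
\[
k(z)=\min\{1,(z-1+\delta)^+/\delta\},\qquad v(s)=\E k(Zs).
\]
The function $v$ is continuous and nondecreasing, and $v(s)\to1-T(s)$ as $\delta\downarrow0$. Fix $\delta$ so that $v(s_2)$ lies strictly below the chord of $v$ over $[s_1,s_3]$. The slope $\kappa$ of this chord satisfies $0<\kappa\leq1/(s_3-s_1)$.

Let $q(s)=v(s)-\kappa s$. Then $q(s_1)=q(s_3)=q(s_2)+2\gamma$ for some $\gamma>0$. Let $a$ be the last point of $[s_1,s_2]$ at which $q=q(s_2)+\gamma$. Then $1<a<s_2$ and
\begin{equation}\label{e:q}
q\leq q(a)\ \text{ on }[a,s_2],\qquad q(s_2)=q(a)-\gamma,\qquad q(s_3)=q(a)+\gamma.
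\end{equation}

For $p\in(0,1]$, $0<\eps<\min\{1/2,1/\kappa\}$ and $0<\eta<1-\delta$, define $\varphi(x)=x+G(x)$ by
\[
G(x)=\eps\bigl(k(x)-p\kappa(x-a)^+\bigr)+\eps^2\bigl(\min\{x/\eta,1\}+\min\{x/a,1\}\bigr).
\]
This $G$ is strictly increasing on $[0,a]$ and affine beyond $a$, with slope in $(-1,0)$. Hence (C1) and (C2) hold, with
\[
x_1=a,\qquad\Md=\eps+2\eps^2\leq2\eps,\qquad\hat x=a+\frac{1+2\eps}{p\kappa}>s_3.
\]
Put $\Lambda=\eps^2/\eta$. Then
\begin{equation}\label{e:floor}
\varphi(x)\geq\Lambda x\ \text{ on }[0,\eta],\qquad\Lambda\eta=\eps^2\leq\varphi\leq\hat x\ \text{ on }[\eta,\hat x].
\end{equation}
In particular, for any given noise (C3) holds once $\Lambda$ is large. Below, the constants in $O(\cdot)$ depend only on $\delta$. Since $k$ is Lipschitz and $\E Z=1$, we have uniformly in $y\geq0$ and $x\in[0,\hat x]$
\begin{equation}\label{e:approx}
G(y\wedge a)=\eps k(y)+O(\eps^2),\qquad\E k(Z\varphi(x))=v(x)+O(\eps).
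\end{equation}

\subsection{Failure of (ii)}
Take $p=1$, $\eta=\eps^3$ and $\eps$ small, so that $\varphi$ is admissible for $Z$. Since $W_1(y)=G(y\wedge a)$, \eqref{e:approx} gives
\[
Q_2(x)=\text{const}+\eps\bigl(q(x)+O(\eps)\bigr),\qquad x\in[a,s_3].
\]
Moreover, $Q_2$ is nondecreasing on $[0,a]$. For small $\eps$, \eqref{e:q} yields
\[
Q_2(s_2)<Q_2(a),\qquad\max_{[0,s_2]}Q_2<Q_2(s_3).
\]
With horizon $2$, a threshold $w\geq s_2$ is thus not optimal from $y=s_2$, and a threshold $w<s_2$ is not optimal from $y=s_3$.

\subsection{Failure of (iii)}
Let $Z_\sigma$ be lognormal with mean one and log-variance $\sigma^2$. Let $Z'$ have the law of $Z$ with probability $p$ and that of $Z_\sigma$ otherwise. We choose the parameters in the following order.
\begin{itemize}
\item Take $p\leq1/4$ small, and put $\eps=p^2$. This fixes $\hat x$.
\item Take $\sigma$ so large that, for all $s,s'\in[\eps^2,\hat x]$, the laws of $Z_\sigma s$ and $Z_\sigma s'$ differ by at most $p^2$ on every Borel set. This is possible because their logarithms are normal with variance $\sigma^2$, and the means differ by at most $\ln(\hat x/\eps^2)$.
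\item Let $\tau$ be the first $n\geq1$ with $\Lambda^nZ'_1\cdots Z'_n\geq1$. Take $\eta$ so small that $\E\ln(\Lambda Z')>0$ and $\E\tau\leq1+p^2$. This is possible by dominated convergence. Indeed, $\tau$ is a ladder time of a random walk, it has finite mean when the drift is positive, and it decreases to $1$ as $\Lambda\uparrow\infty$.
\end{itemize}
Then $\varphi$ is admissible for $Z'$, and Proposition \ref{p:long} applies. From now on $P$, $L$ and $R$ refer to the noise $Z'$. Put $A=L(\eta)<\infty$ and $\tilde L(y)=L(y\vee\eta)\in[0,A]$.

\smallskip
\emph{Step 1: densities below $\eta$.} Let $m(y)$ be the mean of the first $n\geq0$ with $y\Lambda^nZ'_1\cdots Z'_n\geq\eta$. The function $m$ is finite and nonincreasing, and it vanishes on $[\eta,\infty)$. By \eqref{e:floor},
\[
Pm\leq m-1\ \text{ on }(0,\eta),\qquad Pm\leq\E m(\Lambda Z'\eta)=\E\tau-1\leq p^2\ \text{ on }[\eta,\hat x].
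\]
We have $L_n\leq A$ on $[\eta,\infty)$. On $(0,\eta)$, \eqref{e:sub} gives $L_n\leq2\eps+PL_{n-1}$. By induction $L_n\leq A+2\eps m$, and so $0\leq L-\tilde L\leq2\eps m$. By the choice of $\sigma$, the oscillation of $\E\tilde L(Z_\sigma\varphi(x))$ on $[\eta,\hat x]$ is at most $p^2A$. Consequently
\begin{equation}\label{e:Rexp}
R(x)=G(x)-p\,\E\tilde L(Z\varphi(x))+e(x),\qquad x\in[\eta,\hat x],
\end{equation}
where the oscillation of $e$ on $[\eta,\hat x]$ is at most $p^2(A+2\eps)$.

\smallskip
\emph{Step 2: expansion of $R$.} By \eqref{e:acoe} and \eqref{e:Rexp},
\[
A\leq M^*-R(\eta)=R(w^*)-R(\eta)\leq2\eps+pA+p^2(A+2\eps).
\]
As $p\leq1/4$, this gives $A\leq4\eps$. Hence $R=G+\text{const}+O(\eps p)$ on $[\eta,\hat x]$. The function $R=G-PL$ is nondecreasing on $(0,a]$, and it attains its overall maximum at $w^*\leq\hat x$. For $y\geq\eta$, the maximum in \eqref{e:acoe} may therefore be taken over $[\eta,y\wedge\hat x]$. Using \eqref{e:approx} and the fact that $k=0$ on $[0,\eta]$, we obtain
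\[
\tilde L=\text{const}-\eps k+O(\eps p)\quad\text{on }(0,\infty).
\]
We insert this into \eqref{e:Rexp} and use \eqref{e:approx} again. The result is
\[
R(x)=\text{const}+\eps p\bigl(q(x)+O(p)\bigr),\qquad x\in[a,s_3].
\]
The constant in $O(p)$ does not depend on $p$, $\sigma$ or $\eta$. We may thus assume that $p$ was chosen so that this error is less than $\gamma/4$ in absolute value. By \eqref{e:q} there is a nonempty open interval $I\subset(a,s_2)$ on which $q<q(a)-\gamma/2$. It follows that
\begin{equation}\label{e:gap}
R<R(a)\ \text{ on }I,\qquad\sup_{(0,s_2]}R<R(s_3).
\end{equation}

\smallskip
\emph{Step 3: no threshold is optimal.} Let $0<w<\infty$. Since $Z'$ has a lognormal component, Lemma \ref{l:lyap} applies with $b=w$, and the invariant measure gives positive mass to every open subinterval of $(0,\infty)$. By \eqref{e:gap}, the integrand in \eqref{e:loss} is positive on $I$ if $w\geq s_2$, and on $(s_3,\infty)$ if $w<s_2$. In both cases the long term yield $\E h_w(Y_\infty)$ is strictly less than $M^*$. Harvesting everything at once and never harvesting both have long term yield $0$. Since the strategy $u^*$ attains $M^*>0$, statement (iii) fails. \qed

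\end{document}
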